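# Cauchy-PC: Optimal Distortion for Preference-based Reinforcement Learning from a Population with Unknown Link Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences come from many people whose link functions are unknown, the data do not fix the scale of anyone's reward. A utilitarian objective then exists only after a norm is chosen to put all rewards on a common scale. We determine, up to logarithmic factors, how well each such objective can be optimized. The answer is the least distortion $\Lambda$ with which the norm embeds into $L_1$. Our algorithm, `Cauchy-PC`, shows each evaluator one pair of trajectory batches. With polynomially many evaluators, it optimizes a welfare whose weights are within a factor $\Lambda$ of the intended ones. Conversely, for every norm on a finite-dimensional reward class, no algorithm improves this factor by more than a polylogarithm, even with quasi-polynomially many evaluators who each judge polylogarithmically many adaptive comparisons. In particular, variance-normalized welfare can be optimized to any accuracy in any MDP. Range-normalized welfare with $A$ actions has optimal distortion $\widetilde\Theta(\sqrt A)$, and constant distortion from one comparison per person takes $\exp(\widetilde\Theta(\sqrt A))$ people.

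## 1 Introduction

Reinforcement learning (RL) maximizes a return, but in many applications nobody can write that return down. RL from human feedback replaces it with comparisons of trajectories (Christiano et al., 2017). A link function, usually the logistic one, ties the comparisons to the return. If the link is unknown, comparisons of single trajectories need not determine the optimal policy (Wang et al., 2023).

Zhang and Ying (2025) address this with `Sign-SZPO`, which compares *batches* of trajectories and takes a majority vote. They motivate the unknown link by the variation among people. Their analysis, however, has a single return function shared by everybody.

**Link Function and Scale.** Once evaluators also disagree about returns, the unknown link has a second consequence. An evaluator with return $r$ and link $\sigma$ answers exactly like one with return $ar$ and link $\sigma(\cdot/a)$, for any $a>0$. The population's average return therefore has no observable meaning.

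The classical remedy is to divide each return by a norm before averaging. Dividing by the range gives relative utilitarianism (Dhillon and Mertens, 1999). Dividing by the standard deviation gives variance normalization (MacAskill et al., 2020).

Ge et al. (2026) show that one comparison per voter suffices when linear rewards are normalized to the Euclidean sphere. They also show that two comparisons per voter identify the whole population, which makes every normalization identifiable. This leaves the statistical question open:

> *Which of these objectives can be optimized with a feasible number of evaluators, when each has her own unknown link and judges only a few comparisons?*

### 1.1 Our Contributions

We answer this question for every norm. Consider a norm on a $d$-dimensional class of returns, and let $\Lambda$ be its least distortion in $L_1$. Suppose $T$ evaluators each judge $k$ comparisons, with $N$ votes per comparison. Once $T$, $N$ and the batch size exceed fixed polynomials, the best achievable distortion $K^*$ satisfies

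$$
\frac{\Lambda}{C\,k^2\log^2(dNT)\,\log^2 d}\;\le\;K^*\;\le\;\Lambda .
$$

Informally, distortion is the factor by which an algorithm may misweigh one person against another.

- **Upper bound.** `Cauchy-PC` uses $k=1$ and never estimates a link. It also applies to general MDPs with arbitrary returns. There, $\widetilde O(1/\epsilon^2)$ evaluators compare two policies in variance-normalized welfare.
- **Lower bound.** It holds for every norm, every pair of policies and every batch size. It holds even for Bradley–Terry evaluators whose links differ only in temperature.
- **Consequences.** Normalization by the $L_p$ deviation can be optimized to any accuracy for $p\le2$, and needs superpolynomially many evaluators for $p>2$. For the range over $A$ actions and $k=1$, the full trade-off is $\log T=\widetilde\Theta(\sqrt A/K)$.

To our knowledge, this is the first characterization of the utilitarian objectives that can be learned from anonymous preferences. Appendix A credits the earlier ideas that we use.

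## 2 Preliminaries

We write $C$ for absolute constants and set $\operatorname{sign}[0]=0$. A tilde hides polylogarithmic factors.

**Episodic RL.** The agent interacts with an episodic MDP with arbitrary state and action spaces. A return $r$ is a bounded measurable function of the trajectory. We write $V_r(\pi)=\mathbb E_{\tau\sim\pi}[r(\tau)]$ and $\operatorname{osc}(r)=\sup r-\inf r$. The agent has a policy class $\Pi$ and may output a mixture of its members.

**Linear Classes.** A linear class consists of the returns $r=\langle u,\phi(\cdot)\rangle$ with $u\in\mathbb R^d$. Here $\phi$ is a known bounded feature map whose differences span $\mathbb R^d$. We identify $r$ with $u$ and write $\phi(\pi)=\mathbb E_{\tau\sim\pi}[\phi(\tau)]$. For example, all returns on a finite set of trajectories, taken modulo constants, form a linear class.

**Preference Feedback.** An evaluator is a pair $(r,\sigma)$. The link $\sigma:\mathbb R\to[0,1]$ is nondecreasing and satisfies $\sigma(-x)=1-\sigma(x)$. She is *noiseless* if $\sigma(x)=(1+\operatorname{sign}[x])/2$.

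A batch is a multiset of collected trajectories. We identify it with its empirical distribution and write $\bar r(\cdot)$ for its mean return. As in Zhang and Ying (2025), a vote on two batches of size $D$ follows

$$
\mathbb P(\mathcal D_1\succ\mathcal D_0)=\sigma\big(\bar r(\mathcal D_1)-\bar r(\mathcal D_0)\big).\tag{1}
$$

The agent meets $T$ evaluators in turn, drawn independently from an unknown population. It shows each one $k$ adaptively chosen pairs of batches and receives $N$ independent votes on each pair. It observes nothing else about her.

**Normalized Welfare.** A normalization is a seminorm $\|\cdot\|$ on returns that vanishes on constants and is positive for every evaluator. We scale it so that

$$
|V_r(\pi)-V_r(\pi')|\le\|r\|\qquad\text{for all evaluators and all }\pi,\pi'\in\Pi.\tag{2}
$$

On a linear class it is a norm on $\mathbb R^d$, and we use the smallest multiple for which (2) holds on the whole class. The objective is

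$$
W(\pi)=\mathbb E\left[\frac{V_r(\pi)-\inf_{\pi'\in\Pi}V_r(\pi')}{\|r\|}\right],
$$

where the expectation is over the population.

## 3 Cauchy-Dithered Policy Comparison

A *yardstick* of size $m$ consists of a constant $\rho>0$ and a random pair of batches $(\mathcal B,\mathcal B')$ of size $m$ that the agent can sample. It measures a return by $\rho\mu(r)$, where

$$
\mu(r)=\mathbb E\,\big|\bar r(\mathcal B)-\bar r(\mathcal B')\big| .
$$

For an integer $J$ and $j=1,\dots,2J$, define

$$
\varphi_j=\frac{(2j-1)\pi}{2J},\qquad s_j=\sin\varphi_j,\qquad w_j=\frac{(-1)^{j+1}}{4J\sin^2(\varphi_j/2)} .
$$

The interpolation formula of Riesz (1914) states that $\sum_jw_jP(\varphi_j)=P'(0)$ for every trigonometric polynomial $P$ of degree at most $J$. Taking $P(\varphi)=\sin J\varphi$ and $P(\varphi)=p(\sin\varphi)$ gives

$$
\sum_j|w_j|=J,\qquad \sum_jw_j\,p(s_j)=p'(0)\quad\text{for every polynomial }p\text{ of degree at most }J.\tag{3}
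$$

**Algorithm 1: `Cauchy-PC`**

*Input:* policies $\pi_0,\pi_1$, a yardstick, and integers $J,n,D,N$ with $N$ odd.

1. Draw $j$ with probability $|w_j|/J$.
2. Roll out batches $\mathcal R_1\sim\pi_1$ and $\mathcal R_0\sim\pi_0$ of size $n$.
3. Draw $n$ yardstick pairs $(\mathcal B_l,\mathcal B_l')$ and $n$ standard Cauchy variables $\xi_l$, all independently.
4. Form the signed combination
$$q=\frac{s_j}{2\rho}(\mathcal R_1-\mathcal R_0)+\frac1n\sum_{l=1}^n\xi_l(\mathcal B_l-\mathcal B_l').$$
5. Write $q=q_+-q_-$ by collecting the batches with positive and with negative coefficients. Both parts have the same mass $Q$.
6. Round $q_+/Q$ and $q_-/Q$ to batches $\mathcal D_1$ and $\mathcal D_0$ of size $D$, moving each weight by at most $1/D$.
7. Ask a new evaluator for $N$ votes on this pair. Set $o=1$ if the majority favors $\mathcal D_1$, and $o=-1$ otherwise.
8. Return $Y=\pi J\operatorname{sign}[w_j]\,o$.

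**Replacing the Unknown Link.** The majority vote recovers the sign of the evaluator's return on $q$, whatever her link is. A weighted sum of independent Cauchy variables is again Cauchy, so the second term of $q$ adds noise of scale close to $\mu(r)$. The mean of $o$ is therefore close to

$$
\frac2\pi\arctan\frac{s_j\theta}{2},\qquad \theta=\frac{V_r(\pi_1)-V_r(\pi_0)}{\rho\mu(r)} .
$$

Every evaluator now applies the same known link to her own normalized value difference.

**Linearizing the Response.** Because $\theta$ varies between evaluators, the arctangent cannot be inverted after averaging. Steps 1 and 8 use (3) to extract its linear term for each evaluator separately.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Assumption 1.** There is a known $\gamma>0$ such that every evaluator satisfies $\sigma(s\operatorname{osc}(r))\ge\frac12+\gamma s$ for $s\in[0,1]$.

A link with positive slope at the origin satisfies this for some $\gamma$. No smoothness is required.

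To measure distortion, let

$$
G(\pi,\pi')=\mathbb E\big[(V_r(\pi)-V_r(\pi'))_+/\|r\|\big]
$$

be the total gain of those who prefer $\pi$ to $\pi'$. Then $W(\pi)-W(\pi')=G(\pi,\pi')-G(\pi',\pi)$.

**Definition 1 (Distortion).** For $K\ge1$, a policy $\hat\pi$ is *$(K,\epsilon)$-optimal* if
$$G(\pi,\hat\pi)\le K\,G(\hat\pi,\pi)+\epsilon\qquad\text{for all }\pi\in\Pi .$$

Thus no change of policy brings its winners much more than $K$ times what it costs its losers. For $K=1$ this is $\epsilon$-optimality for $W$.

Since $G(\hat\pi,\pi)\le W(\hat\pi)$, the definition implies the usual distortion bound $W(\pi)\le KW(\hat\pi)+\epsilon$. The two notions coincide for a deterministic choice between two policies. Since $G\le1$, a $(K+\epsilon',\epsilon)$-optimal policy is also $(K,\epsilon+\epsilon')$-optimal.

**Definition 2 (Ratio and Width).** A yardstick has *ratio* $\lambda$ and *width* $\kappa$ if every evaluator satisfies
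$$\|r\|\le\rho\mu(r)\le\lambda\|r\|,\qquad \operatorname{osc}(r)\le\kappa\min\{1,\rho\}\,\mu(r).$$

**Definition 3 ($L_1$ Distortion).** For a norm on $\mathbb R^d$, let $\Lambda$ be the infimum of all $\lambda$ for which finitely many vectors $q_i$ satisfy
$$\|u\|\le\sum_i|\langle u,q_i\rangle|\le\lambda\|u\|\qquad\text{for all }u.$$

Finite-dimensional subspaces of $L_p$ with $1\le p\le2$ have $\Lambda=1$ (Bretagnolle et al., 1966). By John's theorem, every norm lies within a factor $\sqrt d$ of a Euclidean norm. Hence $\Lambda\le\sqrt d$.

**Proposition 1.** *In a linear class, suppose the agent holds $d$ pairs of trajectories whose feature differences $f_1,\dots,f_d$ form a basis. Let $\chi$ bound the ratio of any two of the norms $\|u\|$, $\operatorname{osc}(u)$ and $\max_j|\langle u,f_j\rangle|$. For each $\eta\in(0,1)$, there is a yardstick of ratio $\Lambda+\eta$ whose size and width are polynomial in $d$, $\chi$ and $1/\eta$.*

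The proof is in Appendix C.

### 4.2 Optimal Distortion

**Theorem 1 (Upper Bound).** *Consider any MDP under Assumption 1, with a yardstick of size $m$, ratio $\lambda$ and width $\kappa$. For each $\delta\in(0,\frac12)$, there are $J=O(\log(1/\delta))$ and $n,D,N\le\operatorname{poly}(m,\kappa,1/\gamma,1/\delta)$ such that, for all $\pi_0,\pi_1\in\Pi$ and every evaluator,*

$$
|Y|\le\pi J,\qquad \left|\mathbb E[Y\mid r,\sigma]-\frac{V_r(\pi_1)-V_r(\pi_0)}{\rho\mu(r)}\right|\le\delta.\tag{4}
$$

*With $k=1$, a $(\lambda,\epsilon)$-optimal policy is then found with probability at least $2/3$ from*

1. *$T=\widetilde O(\lambda^2|\Pi|/\epsilon^2)$ evaluators, if $\Pi$ is finite;*
2. *$T=\widetilde O(\lambda^2d^2/\epsilon^2)$ evaluators, if the returns lie in a linear class and the vectors $\phi(\pi)$, $\pi\in\Pi$, are known and form a compact set.*

**Theorem 2 (Lower Bound).** *Fix a linear class with $d\ge2$, a norm, and a link $\sigma_0$. Let $\Pi=\{\pi_0,\pi_1\}$ with $z=\phi(\pi_1)-\phi(\pi_0)\ne0$. Suppose an algorithm returns a $(K,\frac1{40})$-optimal policy with probability at least $2/3$ for every population in which all links equal $\sigma_0$. Then*

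$$
K\ge\frac{\Lambda}{C\,k^2\log^2(dNT)\,\log^2d}.
$$

*The algorithm may know the MDP and use any batch size. If $\sigma_0$ is noiseless, $N$ can be replaced by $2$.*

The returns in Theorem 2 have arbitrary scales. This is equivalent to normalized returns whose links have a common shape and individual temperatures. For the logistic and noiseless links, the hard populations satisfy Assumption 1 with $\gamma=1/5$.

For some norms the same proof gives a better dependence on $k$ and $T$.

**Theorem 3.** *In the setting of Theorem 2, let $y_1,\dots,y_L$ satisfy $\|y_j\|=1$ and $\langle y_j,z\rangle=0$. Suppose that $\mathbb E\|\sum_jg_jy_j\|\le\sqrt L/\Gamma$ for independent standard normal $g_j$ and some $\Gamma\ge3$. Then*

$$
K\ge\frac{\Gamma}{C\,k\log(dNT)\,\log^{3/2}\Gamma}.
$$

The proofs are in Appendices D and E. Proposition 1 and Theorems 1 and 2 combine into the characterization.

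**Corollary 1.** *Consider a linear class as in Proposition 1 and Theorem 1(2), with $\chi,1/\gamma\le\operatorname{poly}(d)$. A $(\Lambda,\epsilon)$-optimal policy can be learned with $k=1$ and $T,N,D\le\operatorname{poly}(d/\epsilon)$. Conversely, for any two policies with distinct mean features, every algorithm with $k\le\operatorname{polylog}d$ and $T,N\le\exp(\operatorname{polylog}d)$ has distortion at least $\Lambda/\operatorname{polylog}d$ at accuracy $1/40$.*

**Insights.** The number of evaluators enters the lower bound only through its logarithm. A polynomial population already reaches distortion $\Lambda$, and a far larger one barely improves on it. Recruiting more people therefore cannot compensate for a normalization that is far from $L_1$.

When $\Lambda=1$, (4) provides a bounded and almost unbiased oracle for differences of $W$. Zeroth-order policy optimization needs exactly such an oracle.

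**Proof Roadmap and Technical Challenges.** The lower bound must turn non-embeddability into two populations that are exponentially hard to distinguish. Duality first gives vectors $x_i$ and $y_j$ with

$$
\sum_j|\langle y_j,q\rangle|\le\sum_i|\langle x_i,q\rangle|\quad\text{for all }q,\qquad\sum_j\|y_j\|\gtrsim\Lambda\sum_i\|x_i\| .
$$

We then place the Cauchy variables in the population. Each evaluator favors one of the two policies and also has side interests

$$
Z_t=\sum_i\xi_ix_i+\frac t4\sum_j\xi_j'y_j ,
$$

which affect her welfare only through her norm.

Her norm grows quickly with $t$, so even a small $t$ sharply reduces her weight. In any few linear measurements, however, the first sum masks the second, and the law of her answers is almost polynomial in $t$. Two priors on $t$ with matching moments therefore give nearly identical answers and very different weights.

## 5 Applications

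For a reference policy $\pi_{\rm ref}$ and independent $\tau,\tau'\sim\pi_{\rm ref}$, define the $L_p$ deviation

$$
\|r\|_p=\big(\mathbb E|r(\tau)-r(\tau')|^p\big)^{1/p}.
$$

For $p=2$ this is $\sqrt2$ times the standard deviation. For $p=\infty$ it is the range.

**Corollary 2 (A Transition at $p=2$).**

*(a) Take any MDP, a finite $\Pi$, and the normalization $B\|\cdot\|_p$ with $p\in\{1,2\}$ and $B\ge1$ satisfying (2). Suppose Assumption 1 holds and $\operatorname{osc}(r)\le\kappa_0\|r\|_p$ for every evaluator. Then $\widetilde O(|\Pi|/\epsilon^2)$ evaluators suffice for a $(1,\epsilon)$-optimal policy, with $k=1$ and $D,N\le\operatorname{poly}(\kappa_0,1/\gamma,1/\epsilon)$.*

*(b) Take a bandit with $A\ge4$ actions and uniform $\pi_{\rm ref}$. If $1\le p\le2$, then $\Lambda=1$. If $2<p\le\infty$, then $\Lambda\le\sqrt2A^{1/2-1/p}$. In this case, for any two distinct policies and noiseless evaluators, every algorithm with accuracy $1/40$ has*
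$$K\ge\frac{A^{1/2-1/p}}{C\,k\log(AT)\log^2A}.$$

*(c) In (b), let $p=\infty$ and $1\le K\le\sqrt A$, and suppose Assumption 1 holds. With $k=1$ and sufficiently large $D$ and $N$, a $(CK,\epsilon)$-optimal policy can be learned from $\exp\big(C(\sqrt A/K)\log^2A\big)\cdot\widetilde O(\epsilon^{-2})$ evaluators.*

Relative utilitarianism gives each person's best policy the value one and her worst the value zero. It corresponds to $\|r\|=\max_\pi V_r(\pi)-\min_\pi V_r(\pi)$.

**Corollary 3 (Relative Utilitarianism).** *Take a contextual bandit with $A\ge2$ actions and finitely many contexts, at least two, each of positive probability. Let $\Pi$ contain all policies, and let the rewards be arbitrary except that action $A$ has reward zero. Then $\Lambda\le\sqrt{A/2}$. For noiseless evaluators, every algorithm with accuracy $1/40$ has*
$$K\ge\frac{\sqrt A}{C\,k\log(AT)\log^2A}.$$

With two actions, relative utilitarianism can thus be optimized to any accuracy. In general its distortion is $\widetilde\Theta(\sqrt A)$, whatever the number of contexts. Both corollaries are proved in Appendix F.

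## 6 Conclusion

Unknown individual links force a choice of normalization. We showed that the cost of this choice is the norm's distortion in $L_1$, up to logarithmic factors, and that one Cauchy-dithered batch comparison per evaluator attains it. The optimal dependence on $k$ and the smallest sufficient batch size remain open.

## Appendix A: Related Works

**Unknown Link Functions.** Zhang and Ying (2025) and Kallus (2025) learn policies for a single return under an unknown link. With a single return, its scale is irrelevant. We take the batch oracle and the majority vote from the former.

**Heterogeneous Evaluators.** Gölz et al. (2025) determine the distortion of single-response comparisons when all users share a Bradley–Terry temperature. Brodkey et al. (2026) extend this to overlapping groups. The shared temperature supplies the common scale that our setting lacks.

The closest work is Ge et al. (2026), whose welfare result concerns the Euclidean norm. We treat every norm, and we show that identifiable objectives can need exponentially many voters. Halpern et al. (2026) survey the area.

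**Sketching and Embeddings.** Indyk (2006) introduced Cauchy projections for estimating $\ell_1$ norms. Dithering is a standard way to recover magnitudes from signs (Knudson et al., 2016).

Our characterization is inspired by Andoni et al. (2018). They show that an $s$-bit sketch with approximation $K$ yields an embedding into $\ell_{1-\epsilon}$ with distortion $O(sK/\epsilon)$. Their loss is linear in the number of bits. A loss of that kind in $T$ would make Theorem 2 vacuous for polynomial populations, so a different argument is needed.

**Proof Techniques.** Lemma 1 is a form of the embedding criterion of Lindenstrauss and Pełczyński (1968). Moment-matching priors go back to Lepski et al. (1999), and the Chebyshev form in Lemma 3 is close to Wu and Yang (2019). Spikes hidden in Gaussian noise appear in Andoni et al. (2013). Corollary 2(c) uses the Chebyshev approximation of OR (Nisan and Szegedy, 1994).

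## Appendix B: Discussions

**Repeated Votes.** With noisy evaluators, one vote per person is not enough. Let a fraction $1/(1+2\gamma)$ have return $r$ and link $\frac12+\gamma\operatorname{sign}[\cdot]$. Let the rest be noiseless with return $-r$. If $k=N=1$, every answer is a fair coin, and the same holds when $r$ is replaced by $-r$. Every norm then has distortion $\Omega(1/\gamma)$. For noiseless evaluators, $N=1$ suffices in Theorem 1.

**Practicality.** The results concern query complexity, and we report no experiments. The polynomial bounds on $D$ and $N$ are large and have not been optimized. The yardsticks in Corollary 2(a) are explicit, but we do not claim that an optimal embedding of an arbitrary norm can be computed efficiently.

## Appendix C: Proof of Proposition 1

Choose nonzero $q_i$ as in Definition 3, with $\lambda\le\Lambda+\eta/2\le2\sqrt d$. Let $f_j^*$ be the dual basis, so that $\|f_j^*\|\le\chi$. Set

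$$
\rho_i=\sum_j|\langle f_j^*,q_i\rangle|,\qquad \bar\rho=\sum_i\rho_i\le\lambda\sum_j\|f_j^*\|\le\lambda d\chi .
$$

The vector $q_i/\rho_i$ is a convex combination of the $\pm f_j$. It is therefore the difference of the mean features of two distributions, each supported on at most $d$ stored trajectories.

To sample the yardstick, draw $i$ with probability $\rho_i/\bar\rho$ and round both distributions to batches of size $m$. Then

$$
\Big|\bar\rho\,\mu(u)-\sum_i|\langle u,q_i\rangle|\Big|\le\frac{2d\bar\rho}{m}\operatorname{osc}(u)\le\beta\|u\|,\qquad\beta=\frac{2\lambda d^2\chi^2}{m}.
$$

Choose $m$ so that $\beta\le\eta/(8\lambda)$, and put $\rho=\bar\rho/(1-\beta)$. The ratio is at most $(\lambda+\beta)/(1-\beta)\le\lambda+4\beta\lambda\le\Lambda+\eta$.

Finally, $\rho\mu(u)\ge\|u\|\ge\operatorname{osc}(u)/\chi$ and $\rho\le2\lambda d\chi$. The width is thus at most $2\lambda d\chi^2$. $\blacksquare$

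## Appendix D: Proof of Theorem 1

### D.1 A Single Evaluator

Choose $J=O(\log(1/\delta))$ with $4J2^{-J}\le\delta$, and set

$$
\eta=\frac{\delta}{30\pi J},\quad n=\Big\lceil\frac{\kappa^2}{\eta^2}\Big\rceil,\quad g=\frac{\eta^2}{4n\kappa},\quad D\ge\frac{2n(m+1)}{g},\quad N\ge\frac{\log(1/\eta)}{2\gamma^2g^2}.
$$

Fix the evaluator and the index $j$. Shifting $r$ and rescaling it together with $\sigma$ changes nothing, so assume $\inf r=0$ and $\sup r=1$. Write

$$
\mu=\mu(r),\qquad\Delta=V_r(\pi_1)-V_r(\pi_0),\qquad\theta=\Delta/(\rho\mu).
$$

By (2) and Definition 2, $|\theta|\le1$. Since $\mu\le1$, Definition 2 also shows that $\mu$, $\rho\mu$ and $\rho$ are all at least $1/\kappa$.

**The ideal response.** Let $r(q)=\int r\,dq$, and define

$$
\hat\Delta=\bar r(\mathcal R_1)-\bar r(\mathcal R_0),\qquad\hat\mu=\frac1n\sum_l|\bar r(\mathcal B_l)-\bar r(\mathcal B_l')| .
$$

Both $\mathbb E|\hat\Delta-\Delta|$ and $\mathbb E|\hat\mu-\mu|$ are at most $n^{-1/2}$.

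Given the sampled batches, $r(q)$ is Cauchy with center $s_j\hat\Delta/(2\rho)$ and scale $\hat\mu$. Its mean sign is $2/\pi$ times the polar angle of $\hat v=(\hat\mu,\ s_j\hat\Delta/(2\rho))$, where the zero vector has angle zero.

Put $v=(\mu,\ s_j\Delta/(2\rho))$. The angles of $\hat v$ and $v$ differ by at most $\pi\|\hat v-v\|_2/\|v\|_2$. Hence

$$
\Big|\mathbb E\operatorname{sign}[r(q)]-\frac2\pi\arctan\frac{s_j\theta}2\Big|\le\frac2{\sqrt n}\Big(\frac1\mu+\frac1{2\rho\mu}\Big)\le3\eta.\tag{5}
$$

**Rounding and voting.** We exclude three events.

- The event $\hat\mu<\mu/2$ has probability at most $2\eta$, by Markov's inequality.
- The event that $\hat\mu\ge\mu/2$ and $|r(q)|<\eta/\kappa$ has probability at most $2\eta$, because the conditional density of $r(q)$ is at most $2\kappa/\pi$.
- The event $\max_l|\xi_l|>n/\eta$ has probability at most $\eta$.

Outside these events, $Q\le n/\eta+\kappa/2\le2n/\eta$, so $|r(q)|/Q\ge2g$. Each of $q_\pm$ has at most $n(m+1)$ atoms. Rounding therefore changes the difference of means by at most $2n(m+1)/D\le g$.

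The presented difference thus has the sign of $r(q)$ and magnitude at least $g$. By Assumption 1 and Hoeffding's inequality, the majority errs with probability at most $e^{-2N\gamma^2g^2}\le\eta$. In total, $\mathbb P(o\ne\operatorname{sign}[r(q)])\le6\eta$. With (5), this gives

$$
\Big|\mathbb E[o\mid j]-\frac2\pi\arctan\frac{s_j\theta}2\Big|\le15\eta .
$$

**Linearization.** On $[-1,1]$, the function $s\mapsto\arctan(s\theta/2)$ is within $2^{-J}$ of its Taylor polynomial of degree $J$. That polynomial has derivative $\theta/2$ at zero. Since $\mathbb EY=\pi\sum_jw_j\mathbb E[o\mid j]$, (3) yields

$$
|\mathbb EY-\theta|\le15\pi J\eta+2J2^{-J}\le\delta .
$$

This proves (4).

### D.2 Policy Optimization

Define $W'$ like $W$, with $\rho\mu(r)$ in place of $\|r\|$. Definition 2 gives

$$
W'(\pi)-W'(\hat\pi)\ge G(\pi,\hat\pi)/\lambda-G(\hat\pi,\pi).\tag{6}
$$

It therefore suffices to maximize $W'$ to within $\epsilon/\lambda$.

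For finite $\Pi$, take $\delta=\epsilon/(4\lambda)$ and compare every policy with a fixed $\pi_0$. By Hoeffding's inequality, $O(\lambda^2J^2\epsilon^{-2}\log(2|\Pi|))$ calls per policy estimate all differences to within $\epsilon/(2\lambda)$, with probability at least $2/3$. Return the empirical maximizer.

For a linear class, let $\mathcal Z=\{\phi(\pi)-\phi(\pi'):\pi,\pi'\in\Pi\}$ and work in its span. Differences of $W'$ have the form $\langle\bar u,z\rangle$ for a fixed vector $\bar u$. By Kiefer and Wolfowitz (1960), some distribution on $\mathcal Z$ has a second-moment matrix $\Sigma$ with $z^\top\Sigma^{-1}z\le d$ throughout $\mathcal Z$.

Draw $z_1,\dots,z_T$ from this distribution. Run Algorithm 1 on the corresponding pairs of policies, and put $\hat u=T^{-1}\sum_t\Sigma^{-1}z_tY_t$. Writing $\|v\|_\Sigma^2=v^\top\Sigma v$, (4) and the Cauchy–Schwarz inequality give

$$
\|\mathbb E\hat u-\bar u\|_\Sigma\le\delta,\qquad\mathbb E\|\hat u-\mathbb E\hat u\|_\Sigma^2\le\pi^2J^2d/T .
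$$

With probability at least $2/3$, every $z\in\mathcal Z$ therefore satisfies

$$
|\langle\hat u-\bar u,z\rangle|\le\sqrt d\,\big(\delta+\pi J\sqrt{3d/T}\big).
$$

The right side is at most $\epsilon/\lambda$ for $\delta=\epsilon/(2\lambda\sqrt d)$ and $T\ge12\pi^2J^2\lambda^2d^2/\epsilon^2$. Return a maximizer of $\langle\hat u,\phi(\pi)\rangle$. $\blacksquare$

## Appendix E: Proofs of Theorems 2 and 3

By our scaling, $|\langle u,z\rangle|\le\|u\|$ for all $u$, and some $e$ has $\|e\|=\langle e,z\rangle=1$. Let $\mathbb Y=\{y:\langle y,z\rangle=0\}$.

Every $u\in\pm e+\mathbb Y$ has $\|u\|\ge1$ and $\operatorname{osc}(u)\ge1$. All our evaluators have this form, which justifies the remark on Assumption 1 after Theorem 2.

In this appendix we set

$$
R=20d^2T,\qquad n=\big\lceil\log_2(4T)+k\log_2(2Rd(N+1))\big\rceil\le Ck\log(dNT).
$$

### E.1 Fundamental Lemmas

**Lemma 1.** *There are finitely many nonzero $x_i,y_j\in\mathbb Y$ such that $\sum_j|\langle y_j,q\rangle|\le\sum_i|\langle x_i,q\rangle|$ for all $q$, and $\sum_j\|y_j\|\ge\frac\Lambda6\sum_i\|x_i\|>0$.*

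**Proof.** Put $\lambda=\Lambda/6$. If $\lambda\le1$, take a single pair $x_1=y_1$. Otherwise, let $\mathcal C$ be the convex cone of finite sums $\sum_i|\langle\cdot,q_i\rangle|$. Let $S$ be a finite $\eta$-net of the unit sphere of $\mathbb Y$.

Suppose some $f\in\mathcal C$ satisfies $1\le f\le\lambda$ on $S$. Since $f$ is a seminorm, it lies between $1-\eta\lambda/(1-\eta)$ and $\lambda/(1-\eta)$ on that sphere. For small $\eta$, a multiple $\tilde f$ of $f$ thus satisfies $\|y\|\le\tilde f(y)\le\frac32\lambda\|y\|$ on $\mathbb Y$. The function

$$
u\mapsto|\langle u,z\rangle|+\tilde f(u-\langle u,z\rangle e)
$$

belongs to $\mathcal C$ and lies between $\|u\|$ and $(1+3\lambda)\|u\|$. This is impossible, because $1+3\lambda<\Lambda$.

Hence the restriction of $\mathcal C$ to $S$ misses the box $[1,\lambda]^S$. By separation, some nonzero $\nu\in\mathbb R^S$ pairs nonpositively with the cone and nonnegatively with the box.

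Let the $y_j$ be the vectors $\nu(v)v$ with $\nu(v)>0$, and let the $x_i$ be those with $\nu(v)<0$. The cone gives the first inequality. The corner of the box that equals $1$ where $\nu>0$ and $\lambda$ elsewhere gives the second. Since $\nu\neq0$, the two inequalities force both families to be nonempty. $\blacksquare$

**Lemma 2.** *Let $v_1,v_2,\dots$ be finitely many nonzero vectors, and put $M=\sum_j\|v_j\|$. Let $\xi_j$ be independent standard Cauchy variables, and let $g$ be standard normal. For every $v_0\in\mathbb R^d$ and $s>0$:*

1. $\mathbb P\big(\|\sum_j\xi_jv_j\|\le4M\log(8d)\big)\ge2/3$;
2. $\mathbb P(\|v_0+gv_1\|\le s)\le\sqrt{2/\pi}\;s/\|v_1\|$;
3. $\mathbb P\big(\|v_0+\sum_j\xi_jv_j\|\le s\big)\le s/M$.

**Proof.** (1) Assume $M=1$. The variable $X_j=|\xi_j|\|v_j\|$ has density at most $2\|v_j\|/(\pi x^2)$ at $x$. We split the terms by the size of $X_j$.

- Some $X_j$ exceeds $8$ with probability at most $1/(4\pi)$.
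- The terms with $1/d<X_j\le8$ have expected total norm at most $\frac2\pi\log(8d)$.
- The terms with $X_j\le1/d$ are independent and centered, and their squared norms have total expectation at most $2/(\pi d)$. By John's theorem, their sum has expected squared norm at most $2/\pi$.

The sum of the last two groups thus has expected norm at most $\log(8d)$. By Markov's inequality, the failure probability is at most $\frac14+\frac1{4\pi}<\frac13$.

(2) The values of $g$ in the event form an interval of length at most $2s/\|v_1\|$.

(3) Write $\xi_j=g_j/|g_j'|$ with independent standard normals. Condition on all the $g_j'$, and apply (2) to an index that minimizes $|g_j'|/\|v_j\|$. This bounds the probability by

$$
\sqrt{2/\pi}\;s\;\mathbb E\min_j\frac{|g_j'|}{\|v_j\|}.
$$

The half-normal law has an increasing hazard rate, so $\mathbb P(|g_j'|>x)\le e^{-\sqrt{2/\pi}\,x}$. The expected minimum is therefore at most $\sqrt{\pi/2}/M$. $\blacksquare$

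**Lemma 3.** *There are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $n$, such that $\nu_0(\{0\})\ge3/4$ and $\nu_1$ is supported on $I=[1/(4n^2),1]$.*

**Proof.** By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $n$ satisfies

$$
|p(0)|\le\cosh\Big(2n\operatorname{artanh}\frac1{2n}\Big)\max_I|p|\le\cosh(\log3)\max_I|p|=\frac53\max_I|p| .
$$

By the Hahn–Banach theorem, some signed measure $\zeta$ on $I$ of total variation at most $5/3$ has $\int p\,d\zeta=p(0)$ for all such $p$. Its total mass is one, so $\zeta_+(I)\le4/3$. Take $\nu_1=\zeta_+/\zeta_+(I)$ and $\nu_0=(\delta_0+\zeta_-)/\zeta_+(I)$. $\blacksquare$

### E.2 Two Indistinguishable Populations

Call a family $(Z_t)_{t\in[0,1]}$ of random vectors in $\mathbb Y$ *admissible* if

$$
\mathbb E\exp(i\langle Z_t,q\rangle)=\exp\big(-a(q)^\alpha-t\,b(q)\big),\qquad0\le b\le a^\alpha/4,
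$$

where $a$ is a seminorm and $\alpha\in\{1,2\}$. Each such $Z_t$ is symmetric. Write $Z^{(0)}$ and $Z^{(1)}$ for $Z_t$ with $t\sim\nu_0$ and $t\sim\nu_1$, respectively.

**Lemma 4.** *Fix an admissible family, a sign, and any way of questioning one evaluator with link $\sigma_0$. The transcripts for the returns $\pm e+Z^{(0)}$ and $\pm e+Z^{(1)}$ have total variation distance at most $1/(4T)$.*

We prove Lemma 4 in Section E.5.

**Lemma 5.** *Suppose an admissible family satisfies $\mathbb P(\|Z_0\|\le1)\ge2/3$. Suppose also that $\mathbb P(\|e+Z_t\|\le s)\le s/M$ for all $s\ge1$ and $t\in I$. Then the algorithm in Theorem 2 has*
$$K\ge\frac{M}{8(1+\log\max\{M,1\})}.$$

**Proof.** Since $K\ge1$, assume $M>1$. Define two populations, each an equal mixture:

$$
\mathcal P_1:\quad e+Z^{(0)}\ \text{ or }\ -e+Z^{(1)},\qquad\qquad\mathcal P_0:\quad e+Z^{(1)}\ \text{ or }\ -e+Z^{(0)} .
$$

Apply Lemma 4 and couple the evaluators one at a time. The algorithm's outputs under the two populations are then within total variation distance $1/4$.

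Consider $\mathcal P_1$. With probability at least $\frac12\cdot\frac34\cdot\frac23=\frac14$, the evaluator prefers $\pi_1$ and has norm at most $2$. Hence $G(\pi_1,\pi_0)\ge1/8$. By symmetry of $Z^{(1)}$,

$$
G(\pi_0,\pi_1)=\frac12\int_1^\infty\mathbb P\big(\|e+Z^{(1)}\|\le s\big)\frac{ds}{s^2}\le\frac{1+\log M}{2M}.
$$

If the claimed bound fails, then $G(\pi_1,\pi_0)-KG(\pi_0,\pi_1)\ge1/16$. An output $\hat\pi$ with weight at most $1/2$ on $\pi_1$ then has

$$
G(\pi_1,\hat\pi)-KG(\hat\pi,\pi_1)\ge\frac1{32}>\frac1{40}.
$$

So under $\mathcal P_1$, the weight on $\pi_1$ exceeds $1/2$ with probability at least $2/3$. By the same argument, under $\mathcal P_0$ it does so with probability at most $1/3$. This contradicts the distance $1/4$. $\blacksquare$

### E.3 Proof of Theorem 2

Scale the vectors of Lemma 1 so that $\sum_i\|x_i\|=1/(4\log(8d))$. With independent standard Cauchy coefficients, put

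$$
Z_t=\sum_i\xi_ix_i+\frac t4\sum_j\xi_j'y_j .
$$

This family is admissible, with $\alpha=1$, $a(q)=\sum_i|\langle x_i,q\rangle|$ and $b(q)=\frac14\sum_j|\langle y_j,q\rangle|$.

Lemma 2(1) gives $\mathbb P(\|Z_0\|\le1)\ge2/3$. For $t\in I$,

$$
\frac t4\sum_j\|y_j\|\ge M:=\frac{\Lambda}{384\,n^2\log(8d)} .
$$

Conditioning on the $\xi_i$, Lemma 2(3) gives the remaining hypothesis of Lemma 5. The theorem follows because $M\le\sqrt d$ and $n\le Ck\log(dNT)$. $\blacksquare$

### E.4 Proof of Theorem 3

Put $\beta=4n^2\log\Gamma$ and $M'=\Gamma/(6\sqrt\beta)$. Let

$$
Z_0=\frac{\Gamma}{3\sqrt L}\sum_jg_jy_j .
$$

Obtain $Z_t$ by adding a Poisson$(\beta t)$ number of independent jumps $M'gy_j$. In each jump, $g$ is standard normal and $j$ is uniform. This family is admissible with $\alpha=2$, since

$$
a(q)^2=\frac{\Gamma^2}{18L}\sum_j\langle y_j,q\rangle^2,\qquad b(q)=\frac\beta L\sum_j\Big(1-e^{-M'^2\langle y_j,q\rangle^2/2}\Big)\le\frac{a(q)^2}4 .
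$$

Since $\mathbb E\|Z_0\|\le1/3$, we have $\mathbb P(\|Z_0\|\le1)\ge2/3$.

For $t\in I$, there is no jump with probability at most $1/\Gamma\le1/M'$. Otherwise, apply Lemma 2(2) to the first jump. Together these give $\mathbb P(\|e+Z_t\|\le s)\le2s/M'$ for $s\ge1$.

Lemma 5 with $M=M'/2=\Gamma/(24n\sqrt{\log\Gamma})$ completes the proof. $\blacksquare$

### E.5 Proof of Lemma 4

Condition on the agent's randomness, including its rollouts, which do not depend on the evaluator. A pair of batches matters only through the difference $q$ of its mean features. The number of favorable votes is a sufficient statistic.

There are thus at most $(N+1)^k$ transcripts, and each determines its $k$ query vectors. For noiseless evaluators we may instead reveal $\operatorname{sign}\langle u,q\rangle$. This leaves $3^k$ transcripts and justifies replacing $N$ by $2$.

Vectors $q$ with $a(q)=0$ almost surely annihilate $Z_t$. Modulo such vectors, Auerbach's lemma gives any subspace a basis $p_1,\dots,p_l$ with

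$$
a(p_j)=1,\qquad a\Big(\sum_j\omega_jp_j\Big)\ge\|\omega\|_\infty\quad\text{for all }\omega\in\mathbb R^l.\tag{7}
$$

**Truncation.** If $a(p)=1$, the characteristic function $\psi$ of $\langle Z_t,p\rangle$ satisfies $1-\psi(s)\le\frac54|s|$ for $|s|\le1$. For $x\ge2$, the standard tail inequality gives

$$
\mathbb P(|\langle Z_t,p\rangle|>x)\le\frac x2\int_{-2/x}^{2/x}(1-\psi(s))\,ds\le\frac5{2x}.
$$

Apply this with $x=R/d$ to a basis (7) of the whole space. For every $t$, the event

$$
\mathcal E=\{|\langle Z_t,q\rangle|\le R\,a(q)\text{ for all }q\}
$$

then fails with probability at most $5d^2/(2R)=1/(8T)$.

**One transcript.** Take a basis (7) of the span of its query vectors, so that $l\le\min\{k,d\}$. The likelihood of the transcript is a $[0,1]$-valued function of $X=(\langle Z_t,p_j\rangle)_{j\le l}$. If $l=0$, it does not depend on $t$, so assume $l\ge1$.

By Taylor's theorem and the matching moments, at every $q$,

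$$
\Big|\int e^{-tb}\,d(\nu_0-\nu_1)(t)\Big|\le\frac{2b^{n+1}}{(n+1)!}\le2^{-n}e^{2b}\le2^{-n}e^{a^\alpha/2}.
$$

By Fourier inversion and (7), the densities of $X$ under the two priors therefore differ everywhere by at most

$$
\frac{2^{-n}}{(2\pi)^l}\int_{\mathbb R^l}e^{-\|\omega\|_\infty^\alpha/2}\,d\omega\le\frac{2^{-n}}{(2\pi)^l}\Big(\int_{\mathbb R}e^{-|s|^\alpha/(2l)}ds\Big)^l\le2^{-n}d^k .
$$

The last step uses that the one-dimensional integral is at most $4l$. The contributions of the cube $\|X\|_\infty\le R$ to the two probabilities of this transcript thus differ by at most $(2Rd)^k2^{-n}$.

**All transcripts.** If $X$ leaves its cube, then $\mathcal E$ fails. For a fixed return, the likelihoods of all transcripts sum to one. Under either prior, the contributions from outside the cubes therefore total at most $1/(8T)$. The total variation distance is at most

$$
\frac12(N+1)^k(2Rd)^k2^{-n}+\frac1{8T}\le\frac1{4T}.\qquad\blacksquare
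$$

## Appendix F: Proofs of Corollaries 2 and 3

### F.1 Proof of Corollary 2

**(a)** Let $\mathcal B$ and $\mathcal B'$ be independent batches of $m$ rollouts of $\pi_{\rm ref}$. For $p=1$, taking $m=1$ and $\rho=B$ gives ratio $1$ and width $\kappa_0$.

For $p=2$ we use the following result of Goldstein (2010). Let $X_1,\dots,X_m$ be i.i.d. with mean zero and variance one. Then $m^{-1/2}\sum_iX_i$ is within Wasserstein-1 distance $\mathbb E|X_1|^3/\sqrt m$ of the standard normal. Taking $X_i=(r(\tau_i)-r(\tau_i'))/\|r\|_2$ gives

$$
\left|\frac{\sqrt m\,\mu(r)}{\|r\|_2}-\sqrt{\frac2\pi}\right|\le\frac{\kappa_0}{\sqrt m}.
$$

For $\epsilon\le1$, take $m=\lceil100\kappa_0^2/\epsilon^2\rceil$. A suitable $\rho$ then gives ratio $1+\epsilon/2$ and width $2\kappa_0\sqrt m$. Apply Theorem 1 with accuracy $\epsilon/2$.

**(b)** The case $p\le2$ is the embedding quoted after Definition 3.

For $p>2$, let $\|\cdot\|_{L_p}$ refer to the uniform distribution on actions. Every centered $r$ satisfies

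$$
\|r\|_2\le\|r\|_p\le2\|r\|_{L_p}\le2A^{1/2-1/p}\|r\|_{L_2}=\sqrt2A^{1/2-1/p}\|r\|_2 .
$$

This proves the bound on $\Lambda$.

For the lower bound, take $L=\lfloor A/4\rfloor$ disjoint pairs of actions. On each pair, choose a unit vector $y_j$ supported there with $\langle y_j,z\rangle=0$. A vector $y$ supported on at most half of the actions satisfies $\|y\|_{L_p}\le\|y\|_p\le2\|y\|_{L_p}$. Therefore

$$
\mathbb E\Big\|\sum_jg_jy_j\Big\|\le2L^{1/p}\,\mathbb E\max_j|g_j|\le L^{1/p}\sqrt{8\log(2L)} .
$$

Apply Theorem 3 with $\Gamma=L^{1/2-1/p}/\sqrt{8\log(2L)}$. If $\Gamma<3$, the claim already follows from $K\ge1$.

**(c)** Since $\Lambda\le\sqrt A$, we may assume that $A$ is large. Fix the last action's reward at zero. Split the other actions into $L\le2A/K^2$ nonempty blocks of size at most $2K^2$.

Let $x_j(u)$ be the Euclidean norm of block $j$. Let $x^*(u)$ and $\bar x(u)$ be the maximum and the mean of these norms. Then $\operatorname{osc}(u)/2\le x^*(u)\le\sqrt2K\operatorname{osc}(u)$.

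We use two polynomials.

- Let $h(y)=\mathbb P(\operatorname{Bin}(n_1,y)\le n_1/4)$ with $n_1=\lceil C\log A\rceil$. Then $h\le A^{-3}$ on $[e^{-1},1]$ and $h\ge1/2$ on $[0,e^{-2}]$.
- Let $U$ be the Chebyshev polynomial of the interval $[1/(2L),1]$, of degree $n_2=\lceil C\sqrt L\log A\rceil$, scaled so that $U(0)=1$. Then $|U|\le1/A$ on that interval and $|U|\le1$ on $[0,1]$. Markov's inequality for polynomials gives $U\ge3/4$ on $[0,A^{-3}]$.

Define

$$
F(u)=U\Big(\frac1L\sum_jh\big(e^{-x_j(u)}\big)\Big)^2,\qquad \tilde w(u)=\int_0^\infty F(su)\,e^{-s\bar x(u)}\,ds .
$$

The function $F$ takes values in $[0,1]$. It is at least $1/2$ when $x^*\le1$ and at most $1/A$ when $x^*\ge2$. Since $x^*/A\le\bar x\le x^*$, it follows that

$$
\frac1{6x^*(u)}\le\tilde w(u)\le\frac3{x^*(u)} .
$$

After rescaling, $\tilde w(u)$ is thus within a factor $CK$ of $1/\|u\|$. As in (6), it suffices to optimize the welfare with weights $\tilde w$.

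Expanding $F$ in monomials of the $e^{-x_j}$ and integrating gives

$$
\tilde w(u)=\sum_{\mathbf i}\frac{\beta_{\mathbf i}}{\sum_j(i_j+1/L)\,x_j(u)},\qquad\sum_{\mathbf i}|\beta_{\mathbf i}|\le e^{Cn_1n_2},
$$

where $\mathbf i$ ranges over multi-indices of total degree at most $2n_1n_2$.

Each denominator is a sum of Euclidean norms, so it has $L_1$ distortion one. It is also within a factor $\operatorname{poly}(A)$ of the range. By Proposition 1 and (4), one evaluator estimates the corresponding welfare difference with bias $\delta$ and magnitude $\operatorname{poly}(A)\log(1/\delta)$, for any $\delta\in(0,\frac12)$.

Sample $\mathbf i$ with probability proportional to $|\beta_{\mathbf i}|$, and multiply the estimate by $\operatorname{sign}[\beta_{\mathbf i}]\sum_{\mathbf i'}|\beta_{\mathbf i'}|$. With $\delta=\epsilon\,e^{-Cn_1n_2}$ for a large enough $C$, the argument of Section D.2 applies. The claim follows from $n_1n_2\le C(\sqrt A/K)\log^2A$. $\blacksquare$

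### F.2 Proof of Corollary 3

Here $\|r\|=\sum_s\mathbb P(s)\operatorname{osc}(r(s,\cdot))$. For $x\in\mathbb R^A$, the Euclidean norm of its centered version lies between $\operatorname{osc}(x)/\sqrt2$ and $\sqrt A\operatorname{osc}(x)/2$. A sum of Euclidean norms has $L_1$ distortion one, so $\Lambda\le\sqrt{A/2}$.

For the lower bound, fix contexts $s_1\neq s_2$ and put

$$
e=\frac{\mathbf 1_{(s_1,1)}}{\mathbb P(s_1)},\qquad y_j=\frac{\mathbf 1_{(s_2,j)}}{\mathbb P(s_2)}\quad(j<A).
$$

These unit vectors span a linear class of dimension $A$. Let $\pi_1$ play action $1$ at $s_1$, let $\pi_0$ play action $A$ there, and let them agree elsewhere. On this class, the norm has the scaling of Section 2 for the pair $\{\pi_0,\pi_1\}$, and $\langle y_j,z\rangle=0$.

Given an output $\hat\pi$, let $\tilde\pi$ be the mixture of $\pi_0$ and $\pi_1$ with weight $\hat\pi(1\mid s_1)$ on $\pi_1$. For $i\in\{0,1\}$, let $\hat\pi_i$ follow $\pi_i$ at $s_1$ and $\hat\pi$ elsewhere. Every return in the class satisfies

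$$
V_r(\pi_i)-V_r(\tilde\pi)=V_r(\hat\pi_i)-V_r(\hat\pi).
$$

So if $\hat\pi$ is $(K,\epsilon)$-optimal among all policies, then $\tilde\pi$ is $(K,\epsilon)$-optimal for $\{\pi_0,\pi_1\}$.

Finally, $\mathbb E\|\sum_jg_jy_j\|\le\sqrt{8\log(2A)}$. Theorem 3 with $\Gamma=\sqrt{(A-1)/(8\log(2A))}$ gives the bound. If $\Gamma<3$, the bound follows from $K\ge1$. $\blacksquare$
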